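# Best attainable rates for function derivative estimators based on stationary and ergodic discrete time processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much the dependence in a stationary ergodic process can improve the kernel estimation of function derivatives. The marginal density is assumed to be bounded away from zero and infinity on a rectangle of $\mathbb R^p$. There, the conditional densities given the past differ from it by at most $\epsilon$ in the Hölder–Zygmund norm of order $\alpha>0$. For sufficiently smooth, compactly supported kernels, we determine the smallest possible order of the stochastic error, in mean integrated square and in uniform norm. One process attains it for all derivative orders and all admissible bandwidths. For a density of smoothness $\beta\ge\alpha$ and a derivative of order $s<\beta$, the minimax $L^2$ rate of linear estimators under the most favourable dependence is $n^{-(\beta-s)/(\alpha+\beta+p)}$, compared with $n^{-(\beta-s)/(2\beta+p)}$ under independence. For small $\epsilon$, the corresponding rate in probability among all estimators based on the unordered sample in the rectangle is $n^{-(\beta-s)/(2\alpha+p)}$, up to a logarithmic factor.

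**Keywords** Nonparametric estimation · Kernel estimation · Function derivative · Ergodic processes · Conditional densities · Minimax rates · Wavelets

## 1 Introduction

Kernel density estimation goes back to Rosenblatt (1956) and Parzen (1962). Differentiating the estimator gives estimates of the derivatives used in mode detection and bandwidth selection; see Schuster (1969) and Silverman (1978). With $n$ independent observations in $\mathbb R^p$ and a density of smoothness $\beta$, the optimal rate for a derivative of order $s$ is $n^{-(\beta-s)/(2\beta+p)}$ (Stone 1982). For dependent data, the usual aim is to recover the behaviour of the independent case. This has been done under mixing conditions (Bosq 1998) and under conditions on martingale projections (Wu et al. 2010).

Bouzebda, Chaouch and Didi Biha (2022) study derivative estimators for stationary ergodic processes whose conditional densities given the past are smooth. Two features of their paper suggest a different aim. First, their simulations look for the sampling mesh, and hence the degree of dependence, that minimizes the error at a fixed sample size. Second, their Theorem 1 states the uniform almost sure rate
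$$\left(\frac{\log n}{nh^{p+s}}\right)^{1/2}\tag{1}$$
for a kernel of width $h$. When $s\ge1$, this is smaller by a factor $h^{s/2}$ than the order for independent data, so it cannot hold for every process. Can it hold for some? More generally, how small can the error be when the dependence is as favourable as the smoothness of the conditional densities allows?

We answer both questions for a marginal density $f$ that is locally bounded away from zero and infinity. Suppose that the conditional densities differ from $f$ by a bounded amount in a norm of smoothness $\alpha>0$. For sufficiently smooth, compactly supported kernels, the least possible order of the stochastic error is
$$\rho_n(h,t)=\min\left\{\left(\frac{t}{nh^{p+2s}}\right)^{1/2},\ \frac{t}{nh^{\alpha+p+s}}\right\},\tag{2}$$
with $t=1$ in root mean integrated square and $t=\log(1/h)$ in uniform norm. The first term is the order under independence. The second has a simple explanation. A conditional density of smoothness $\alpha$ can favour a window of width $h$ over its neighbours by a relative amount $h^\alpha$. This is just enough to hold the excess number of points in the window at order $h^{-\alpha}$. The martingale and predictable parts of the error, which are usually bounded separately, then cancel.

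For a density of smoothness $\beta\ge\alpha$, we obtain the following rates. The third is in probability, for small perturbations of $f$, and up to a logarithmic factor.

| Dependence | Estimators | Rate |
|---|---|---|
| none (classical) | all | $n^{-(\beta-s)/(2\beta+p)}$ |
| most favourable | linear, including kernel | $n^{-(\beta-s)/(\alpha+\beta+p)}$ |
| most favourable | functions of the unordered local sample | $n^{-(\beta-s)/(2\alpha+p)}$ |

Thus the exponent improves exactly when the marginal density is smoother than the conditional ones.

Faster rates are known in other settings. For continuous time processes they are measured against the length of the observation period (Castellana and Leadbetter 1986; Blanke and Pumo 2003). For moving averages they come from residuals, which use the model and the time order (Schick and Wefelmeyer 2004). Ben Abdellah et al. (2021) improve kernel estimators with stratified and quasi-Monte Carlo points. Their univariate mean integrated square error $n^{-4/3}$ formally corresponds to $\alpha=0$, $\beta=2$, $s=0$ in the second row.

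The closest work is that of Dwivedi et al. (2019) on online thinning. They reduce discrepancy by tilting the law of each new point against the current Haar coefficients. We take from them the idea of feedback on wavelet coefficients and its analysis by an exponential potential, which also appears in Peres et al. (2015). Further upper and lower bounds for thinning are due to Smirnov and Vershynin (2025), Ezeunala et al. (2026) and Lei (2026). These works place no smoothness constraint on the conditional densities. We know of no earlier lower bound in terms of that smoothness, nor of a stationary process attaining one.

Section 2 introduces the estimators. Section 3 gives the assumptions and the results on the stochastic error, and Section 4 treats the minimax problems for density derivatives. Section 5 contains concluding remarks. The proofs are collected in Section 6.

## 2 Problem formulation and estimation

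Let $\mathbf I$ and $\mathbf J$ be compact rectangles of $\mathbb R^p$ with nonempty interiors, with $\mathbf I$ contained in the interior of $\mathbf J$. Let $(\mathbf X,\mathbf Y)$ take values in $\mathbb R^p\times\mathbb R^q$. We write $f$ for the density of $\mathbf X$ and $\Gamma(x,\cdot)$ for the conditional law of $\mathbf Y$ given $\mathbf X=x$. For a Borel function $\psi$, set
$$m(x)=\int\psi(y)\,\Gamma(x,dy),\qquad \Psi_2(x)=\int\psi^2(y)\,\Gamma(x,dy),\qquad r(\psi;x)=m(x)f(x).$$
We fix a multi-index $\mathbf s$ of length $s\ge0$ and denote the corresponding partial derivative by $D^{\mathbf s}$.

For $\alpha>0$, put $\kappa=\lfloor\alpha\rfloor+1$. The Hölder–Zygmund space $\mathcal C^\alpha$ consists of the continuous functions on $\mathbf J$ for which
$$\|u\|_\alpha=\sup_{\mathbf J}|u|+\sup_{v\ne0,\ x,\,x+\kappa v\in\mathbf J}\frac{|\Delta_v^\kappa u(x)|}{|v|^\alpha}<\infty,$$
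where $\Delta_v^\kappa$ is the $\kappa$-th difference with step $v$. For noninteger $\alpha$ this is the usual Hölder space. For integer $\alpha$ it contains the functions with $\alpha$ bounded derivatives.

### 2.1 Kernel-type estimation

Let $(\mathbf X_i,\mathbf Y_i)_{i\in\mathbb Z}$ be a stationary ergodic process with the marginal law of $(\mathbf X,\mathbf Y)$. The estimator of $D^{\mathbf s}r(\psi;x)$ and its stochastic error are
$$D^{\mathbf s}r_n(\psi;x,h)=\frac1{nh^{p+s}}\sum_{i=1}^n\psi(\mathbf Y_i)\,(D^{\mathbf s}K)\!\left(\frac{x-\mathbf X_i}{h}\right),\qquad U_n(x,h)=D^{\mathbf s}r_n-\mathbb E D^{\mathbf s}r_n.$$
The choice $\psi\equiv1$ gives the density derivative estimator $D^{\mathbf s}f_n(x,h)$. The bias depends only on the marginal law, so the dependence acts through $U_n$ alone. Our $h$ is a side length; the bandwidth of Bouzebda et al. (2022) is $h^p$.

## 3 Assumptions and asymptotic properties

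Let $\mathcal G_i$ be the $\sigma$-field generated by $\{(\mathbf X_k,\mathbf Y_k):k\le i\}$, and fix $\alpha,\epsilon>0$. The kernel, the marginal law and the bandwidth are subject to the following conditions.

**(K)** $K$ has compact support and integral one, and is of class $C^{s+\kappa+p}$.

**(F)** $f$ is bounded and bounded away from zero on $\mathbf J$. The function $\psi$ is bounded, and $m$ is of class $C^\kappa$ and has no zero on $\mathbf J$.

**(H)** $h_n\to0$ and $nh_n^p/\log(1/h_n)\to\infty$.

We denote by $\mathcal P(f,\alpha,\epsilon)$ the class of stationary ergodic processes with the given marginal law that satisfy the next two conditions.

**(C)** The restriction to $\mathbf J$ of the conditional law of $\mathbf X_i$ given $\mathcal G_{i-1}$ has a density $f_i$, and $\|f_i-f\|_\alpha\le\epsilon$ almost surely.

**(R)** The conditional law of $\mathbf Y_i$ given $\mathbf X_i$ and $\mathcal G_{i-1}$ is $\Gamma(\mathbf X_i,\cdot)$.

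### 3.1 Comments on the conditions

If $f$ and $f_i$ have derivatives up to order $k$ that are bounded on $\mathbf J$ by a constant, then (C) holds with $\alpha=k$ and some $\epsilon$. This is the kind of hypothesis made by Bouzebda et al. (2022), and (R) is the distributional form of their Markov-type condition on the responses. No mixing or projective condition is imposed.

For $\psi\equiv1$, condition (R) and the requirements on $m$ can be ignored. In general some condition on $m$ is needed: if $m\equiv0$, then $nU_n$ is a martingale for fixed $h$ and has the same variance as under independence.

Below, the constants $c,C,h_0>0$ do not depend on $n$, $h$ or the process. They depend on $f$ only through its bounds on $\mathbf J$.

### 3.2 Lower bounds for the stochastic error

The first theorem limits what any process in the class can achieve.

**Theorem 1** *Assume (K) and (F). Every process in $\mathcal P(f,\alpha,\epsilon)$ has the following properties.*

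*(i) For $n\ge1$ and $h\le h_0$,*
$$\int_{\mathbf I}\mathbb E\,U_n^2(x,h)\,dx\ge c\,\rho_n^2(h,1).$$

*(ii) Under (H), as $n\to\infty$,*
$$\mathbb P\Big(\sup_{x\in\mathbf I}|U_n(x,h_n)|\ge c\,\rho_n\big(h_n,\log(1/h_n)\big)\Big)\to1.$$

### 3.3 A process attaining the bounds

Both orders are attained by the same process, however small $\epsilon$ is.

**Theorem 2** *Assume (F). There is a process in $\mathcal P(f,\alpha,\epsilon)$ for which the following statements hold for every $\mathbf s$ and every kernel satisfying (K).*

*(i) For $h\le h_0$ and $nh^p\ge1$,*
$$\sup_{x\in\mathbf I}\mathbb E\,U_n^2(x,h)\le C\rho_n^2(h,1).$$

*(ii) Under (H), for large $n$,*
$$\mathbb E\sup_{x\in\mathbf I}|U_n(x,h_n)|\le C\rho_n\big(h_n,\log(1/h_n)\big).$$

*(iii) If $h_n\to0$ and $nh_n^p/\log n\to\infty$, then*
$$\sup_{x\in\mathbf I}|U_n(x,h_n)|=O_{a.s.}\big(\rho_n(h_n,\log n)\big).$$

**Corollary 1** *Assume (K) and (F). Let $s\ge1$ and $h_n=n^{-\nu}$ with $0<\nu<1/p$. There is a process in $\mathcal P(f,\alpha,\epsilon)$ for which $\sup_{\mathbf I}|U_n(\cdot,h_n)|$ is almost surely of order at most (1) if and only if $\nu<1/(2\alpha+p+s)$.*

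Indeed, the ratio of $\rho_n(h_n,\log n)$ to (1) is
$$\min\Big\{h_n^{-s/2},\ \big(\log n/(nh_n^{2\alpha+p+s})\big)^{1/2}\Big\}.$$
It tends to zero for the stated values of $\nu$ and to infinity otherwise. Theorems 1(ii) and 2(iii) give the conclusion.

**Remark 1** If $nh_n^{2\alpha+p}\to\infty$, then $(nh_n^{p+2s})^{1/2}U_n(x,h_n)\to0$ in $L^2$ for the process of Theorem 2. Thus ergodicity and smooth conditional densities do not by themselves give a nondegenerate limit under the usual normalization.

## 4 Application to the density derivatives

In this section $\psi\equiv1$, and $\|\cdot\|$ is the norm of $L^2(\mathbf I)$. Fix $\beta>s$ and $c_0,Q>0$. Let $\Sigma$ be the set of densities on $\mathbb R^p$ such that $\|f\|_\beta\le Q$ and $\inf_{\mathbf J}f\ge c_0$. We assume that both inequalities are strict for some $f_0\in\Sigma$.

### 4.1 Linear estimators

A linear estimator has the form $\widehat d_W(x)=n^{-1}\sum_{i=1}^nW(x,\mathbf X_i)$. Here $W$ is a bounded Borel function, which may depend on $n$, and $W(x,y)=0$ for $y\notin\mathbf J$. In the next theorem the dependence is chosen last, so it may be tailored to both the density and the estimator.

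**Theorem 3** *Let $\alpha,\epsilon>0$ and $\alpha'=\min(\alpha,\beta)$. As $n\to\infty$,*
$$\inf_W\ \sup_{f\in\Sigma}\ \inf_{P\in\mathcal P(f,\alpha,\epsilon)}\mathbb E_P\|\widehat d_W-D^{\mathbf s}f\|^2\asymp n^{-2(\beta-s)/(\alpha'+\beta+p)}.$$
*Suppose that $K$ satisfies (K) and that its moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. Then this order is attained by $D^{\mathbf s}f_n$ with $h_n=n^{-1/(\alpha'+\beta+p)}$ and the process of Theorem 2. For the same kernel and process, and $h_n=(\log n/n)^{1/(\alpha'+\beta+p)}$,*
$$\sup_{x\in\mathbf I}|D^{\mathbf s}f_n(x,h_n)-D^{\mathbf s}f(x)|=O_{a.s.}\Big((\log n/n)^{(\beta-s)/(\alpha'+\beta+p)}\Big).$$

**Remark 2** For $p=s=1$, $\beta=3$ and $\alpha=2$, the mean integrated square error is of order $n^{-2/3}$ instead of $n^{-4/7}$. If $\beta>\alpha+p+2s$, the rate of the estimator is faster than $n^{-1/2}$.

### 4.2 Symmetric estimators

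We call an estimator symmetric if it is a measurable function of the restriction of $\sum_{i=1}^n\delta_{\mathbf X_i}$ to $\mathbf J$. This covers local likelihood, wavelet thresholding and cross-validated kernel estimators computed from the observations in $\mathbf J$.

Let $\delta_n^*$ be the infimum of the numbers $\delta$ for which some symmetric estimator $\widehat d$ has the following property: for every $f\in\Sigma$ there is a $P\in\mathcal P(f,\alpha,\epsilon)$, possibly depending on $n$, such that
$$P(\|\widehat d-D^{\mathbf s}f\|\le\delta)\ge3/4.$$

**Theorem 4** *Let $0<\alpha\le\beta$ and $0<\epsilon\le c_0/2$, and put $\gamma=(\beta-s)/(2\alpha+p)$. For large $n$,*
$$c\,n^{-\gamma}(\log n)^{-2\alpha\gamma/p}\le\delta_n^*\le C\,n^{-\gamma}.$$

**Remark 3** For $\alpha=\beta$, no process in the class allows a symmetric estimator to improve on the minimax exponent for independent data. For $\alpha<\beta$, the upper bound shows that Theorem 3 does not extend to nonlinear estimators. The process used for it encodes $f$ in the size of the fluctuations, so it serves to show that the exponent is sharp rather than as a model for data.

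## 5 Concluding remarks

The smoothness of the conditional densities, usually a technical hypothesis, determines how much dependence can help. The optimal processes are built from $f$. They describe what a stationary ergodic source can do, and are not a method for sampling from an unknown density.

We have not determined the best constants, nor removed the logarithmic gap in Theorem 4. The process of Theorem 2 also depends on $\psi$, and the best rate for derivatives of the ratio $r_n/f_n$ remains open.

## 6 Mathematical developments

We use the following standard properties of the spaces $\mathcal C^\alpha$ (Triebel 1983; Dekel and Leviatan 2004).

- Bounded sets are equicontinuous, and multiplication by a function of class $C^\kappa$ is a bounded operator.
- The inclusion $\mathcal C^\beta\subset\mathcal C^\alpha$ for $\beta\ge\alpha$, and the map $D^{\mathbf s}:\mathcal C^\beta\to\mathcal C^{\beta-s}$ for $\beta>s$, are bounded.
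- On a rectangle $R\subset\mathbf J$, a function $u$ is uniformly within $C\|u\|_\alpha(\operatorname{diam}R)^\alpha$ of a polynomial of degree less than $\kappa$ (Whitney's inequality).

Divide $\mathbf J$ into $M^p$ congruent rectangles. Let $\Pi_M$ be the orthogonal projection of $L^2(\mathbf J)$ onto the piecewise polynomials of degree less than $\kappa$ in each variable. It has rank $(\kappa M)^p$ and preserves integrals. By Whitney's inequality,
$$\sup_{\mathbf J}|u-\Pi_Mu|\le C\|u\|_\alpha M^{-\alpha}.\tag{3}$$

Write $u_i=f_i-f$ and $\zeta_i=\psi(\mathbf Y_i)$. For a bounded function $\phi$ vanishing outside $\mathbf J$, set
$$S_n(\phi)=\sum_{i=1}^n\Big\{\zeta_i\phi(\mathbf X_i)-\int m\phi f\Big\}.$$
By (C) and (R), the $i$-th term has conditional mean $\int m\phi u_i$ given $\mathcal G_{i-1}$. With $g=D^{\mathbf s}K$ and $g_{x,h}(y)=g((x-y)/h)$, we have $U_n(x,h)=S_n(g_{x,h})/(nh^{p+s})$.

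**Lemma 1** *Let $\xi_i$ be adapted random vectors with $\mathbb E|\xi_i|^2=v$ and $\mathbb E|\mathbb E(\xi_i\mid\mathcal G_{i-1})|^2\le\eta$, where $0<4\eta\le v$. Then*
$$V_n:=\mathbb E\Big|\sum_{i=1}^n\xi_i\Big|^2\ge\min\Big\{\frac{nv}2,\frac{v^2}{16\eta}\Big\}.$$

*Proof* Conditioning on $\mathcal G_n$ and applying the Cauchy–Schwarz inequality gives $V_{n+1}\ge F(V_n)$, where $F(t)=t-2\sqrt{\eta t}+v$. Put $t_0=v^2/(16\eta)\ge\eta$. For $t\le t_0$ we have $F(t)\ge t+v/2$. For $t\ge t_0$ we have $F(t)\ge F(t_0)\ge t_0$, because $F$ increases on $[\eta,\infty)$. The result follows by induction. □

### 6.1 Proof of Theorem 1

Let $\mathbf e$ be the first coordinate vector, $G=\Delta_{\mathbf e}^\kappa g$, and $G_{x,h}(y)=G((x-y)/h)$. The function $G$ is not identically zero, since it is obtained by differentiating and differencing a nonzero compactly supported function.

Fix a closed cube $\mathbf I_0$ in the interior of $\mathbf I$. For $x\in\mathbf I_0$ and small $h$, the function $G_{x,h}$ is a fixed linear combination of the $g_{x+lh\mathbf e,h}$, $0\le l\le\kappa$, whose centres lie in $\mathbf I$. It therefore suffices to bound $S_n(G_{x,h})$ from below. A change of variables gives
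$$\Big|\int mG_{x,h}u_i\Big|=h^p\Big|\int g(v)\,\Delta^\kappa_{h\mathbf e}(mu_i)(x-hv)\,dv\Big|\le Ch^{p+\alpha}.\tag{4}$$

*Part (i).* Since $\Psi_2\ge m^2\ge c$ on $\mathbf J$, the terms of $S_n(G_{x,h})$ have variance at least $ch^p$ for small $h$. By (4), Lemma 1 applies with $\eta=Ch^{2p+2\alpha}$ and yields
$$\mathbb ES_n^2(G_{x,h})\ge c\min\{nh^p,h^{-2\alpha}\}.$$
Integration over $\mathbf I_0$ proves (i).

*Part (ii).* Write $h=h_n$ and $\ell=\log(1/h)$. Choose $N\asymp h^{-p}$ points $x_k\in\mathbf I_0$ such that the functions $\phi_k=G_{x_k,h}$ have disjoint supports. For a small constant $b$ and a large constant $A$, put
$$\theta=\max\Big\{\Big(\frac{b\ell}{nh^p}\Big)^{1/2},Ah^\alpha\Big\},\qquad L=\Big\lfloor\frac{b\ell}{\theta^2h^p}\Big\rfloor.$$
Then $L\le n$, $\theta\to0$, $L\to\infty$ and $L\theta^2h^p\sim b\ell$. In the rest of this proof, sums and products over $i$ run over $n-L<i\le n$.

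Let $\sigma_k\in\{-1,1\}$ be the sign of $S_{n-L}(\phi_k)$, with the value $1$ at zero. Define
$$\eta_{ki}=\sigma_k\zeta_i\phi_k(\mathbf X_i),\qquad 1+a_{ki}=\mathbb E(e^{\theta\eta_{ki}}\mid\mathcal G_{i-1}),\qquad H_k=\prod_i\frac{e^{\theta\eta_{ki}}}{1+a_{ki}}.$$
Since $f_i$ is bounded on $\mathbf J$, we have $|a_{ki}|\le C\theta h^p$ and
$$\frac{\mathbb E(e^{2\theta\eta_{ki}}\mid\mathcal G_{i-1})}{(1+a_{ki})^2}\le1+C\theta^2h^p.$$
For $k\ne l$, the disjointness of the supports gives
$$\frac{\mathbb E(e^{\theta\eta_{ki}+\theta\eta_{li}}\mid\mathcal G_{i-1})}{(1+a_{ki})(1+a_{li})}=\frac{1+a_{ki}+a_{li}}{(1+a_{ki})(1+a_{li})}\le1+C\theta^2h^{2p}.$$
Successive conditioning now shows that
$$\mathbb EH_k=1,\qquad\mathbb EH_k^2\le e^{Cb\ell},\qquad\mathbb EH_kH_l\le e^{Cb\ell h^p}=1+o(1).$$
Choose $b$ so that $Cb\le p/2$. Then $N^{-1}\sum_kH_k\to1$ in $L^2$. With probability tending to one, some $H_k$ is therefore at least $1/2$.

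Next, the $u_i$ form a stationary ergodic sequence of centred, equicontinuous functions. Birkhoff's theorem on a countable dense set, together with stationarity, shows that $L^{-1}\sum_iu_i\to0$ uniformly on $\mathbf J$ in probability. Hence, with probability tending to one, for all $k$,
$$\sum_i\mathbb E(\eta_{ki}^2\mid\mathcal G_{i-1})=\int\Psi_2\phi_k^2\sum_if_i\ge c_1Lh^p.$$
Taylor's formula and (4) give
$$\log(1+a_{ki})\ge\theta\sigma_k\int m\phi_kf-C\theta h^{p+\alpha}+\frac{\theta^2}2\,\mathbb E(\eta_{ki}^2\mid\mathcal G_{i-1})-C\theta^2h^p(\theta+h^p).$$
Recall that $h^\alpha\le\theta/A$. For an index $k$ with $H_k\ge1/2$, summation over $i$ yields
$$\theta\sigma_k\{S_n(\phi_k)-S_{n-L}(\phi_k)\}\ge L\theta^2h^p\Big(\frac{c_1}2-\frac CA-o(1)\Big)-\log2\ge c\ell,$$
provided that $A$ is large enough. Since $\sigma_kS_{n-L}(\phi_k)\ge0$, we conclude that
$$|S_n(\phi_k)|\ge c\ell/\theta\ge c\min\{(nh^p\ell)^{1/2},\ell h^{-\alpha}\}.$$
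This proves (ii). □

### 6.2 Construction of the process

Take a tensor product basis of compactly supported orthogonal wavelets of class $C^\kappa$, with the wavelets orthogonal to polynomials of degree less than $\kappa+p$ (Daubechies 1992). It consists of scaling functions at a level $j_0\ge0$ and wavelets at the levels $j\ge j_0$. We normalize its elements as $w_\lambda=w(2^j\cdot-k)$, where $j$ always denotes the level of $\lambda$. Thus $\int w_\lambda^2=2^{-jp}$.

Choose a compact rectangle $\mathbf I'$ in the interior of $\mathbf J$ that contains a neighbourhood of $\mathbf I$. Let $\Lambda$ index the basis functions whose support meets $\mathbf I'$. For $j_0$ large, all these supports lie in a compact rectangle $\mathbf I''$ in the interior of $\mathbf J$. Fix a smooth probability density $\chi$ supported in $\mathbf J\setminus\mathbf I''$.

**Proposition 1** *Assume (F). For each $\Lambda'\subset\Lambda$ there is a process in $\mathcal P(f,\alpha,\epsilon)$ such that, for $\lambda\in\Lambda'$, $n\ge1$ and $t\ge1$,*
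$$\mathbb P\Big(|S_n(w_\lambda)|>C\min\big\{2^{j\alpha}t,\ (n2^{-jp}t)^{1/2}+t\big\}\Big)\le18e^{-t}.\tag{5}$$
*For $\lambda\in\Lambda\setminus\Lambda'$, the sequence $S_n(w_\lambda)$ is a martingale. If all indices in $\Lambda'$ have the same level $j$, then $\sup_{\mathbf J}|u_i|\le C2^{-j\alpha}$. The constants do not depend on $\Lambda'$.*

*Proof* **Step 1: the feedback.** Let $\tau(t)=\max\{-1,\min(t,1)\}$. For $z\in\mathbb R^{\Lambda'}$, define on $\mathbf J$
$$v_z=-\frac am\sum_{\lambda\in\Lambda'}2^{-j\alpha}\tau(z_\lambda)w_\lambda,\qquad u_z=v_z-\chi\int v_z,$$
and extend both functions by zero. At each level, a bounded number of the $w_\lambda$ are nonzero at any given point. The $\kappa$-th difference of the series with step $v$ is therefore at most
$$C\sum_j2^{-j\alpha}\min\{1,(2^j|v|)^\kappa\}\le C|v|^\alpha.$$
Hence $\|u_z\|_\alpha\le Ca$. Fix $a\in(0,1]$ so that this bound is at most $\min(\epsilon,\inf_{\mathbf J}f/2)$. Then $f+u_z$ is a probability density.

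Define a Markov chain on $\mathbb R^{\Lambda'}$ as follows. Given $Z_{i-1}=z$, draw $\mathbf X_i$ with density $f+u_z$, draw $\mathbf Y_i$ from $\Gamma(\mathbf X_i,\cdot)$, and set
$$Z_{i,\lambda}=z_\lambda+\xi_{i,\lambda},\qquad\xi_{i,\lambda}=\zeta_iw_\lambda(\mathbf X_i)-\int mw_\lambda f.$$
The $w_\lambda$ are orthogonal and vanish on the support of $\chi$. Thus, for some $B\ge1$,
$$\mathbb E_z\xi_{1,\lambda}=-a2^{-j(\alpha+p)}\tau(z_\lambda),\qquad|\xi_{1,\lambda}|\le B,\qquad\mathbb E_z\xi_{1,\lambda}^2\le B2^{-jp}.\tag{6}$$
For $\lambda\in\Lambda\setminus\Lambda'$, the same computation gives conditional mean zero.

**Step 2: a drift inequality.** Put
$$\theta_j=\frac a{4B}2^{-j\alpha},\qquad\mu_j=a\theta_j2^{-j(\alpha+p)},\qquad V_\lambda(z)=\cosh(\theta_jz_\lambda).$$
We use two elementary inequalities. For $|d|\le1$,
$$\cosh(y+d)\le\cosh y+d\sinh y+2d^2\cosh y.$$
For $0<\theta\le1$,
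$$\tau(t)\sinh(\theta t)\ge\cosh(\theta t)-2,$$
as is seen by treating $|t|\le1$ and $|t|>1$ separately. Together with (6), they give
$$\mathbb E_zV_\lambda(Z_1)\le V_\lambda(z)-\mu_j\{V_\lambda(z)-2\}+\tfrac12\mu_jV_\lambda(z).$$
By iteration,
$$\mathbb E_zV_\lambda(Z_n)\le(1-\mu_j/2)^nV_\lambda(z)+4.\tag{7}$$

**Step 3: a stationary ergodic version.** Give $\mathbb R^{\Lambda'}$ the product topology. The map $z\mapsto u_z$ is continuous in the uniform norm, so the chain is Feller. By (7), the laws of the chain started at zero are tight in each coordinate, and hence tight. The Krylov–Bogolyubov theorem gives an invariant probability.

For any invariant probability $\pi$ and any $M>0$, (7) implies
$$\pi(V_\lambda\wedge M)\le\pi\big(\{(1-\mu_j/2)^nV_\lambda+4\}\wedge M\big).$$
Letting $n\to\infty$ and then $M\to\infty$ gives
$$\pi(V_\lambda)\le4.\tag{8}$$
The invariant probabilities thus form a nonempty compact convex set. We choose an extreme point, which is ergodic; see Douc et al. (2018) for these facts on Markov chains.

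Consider the corresponding two-sided stationary chain $(Z_i,\mathbf X_i,\mathbf Y_i)$. Its transitions depend on the first component only. Every bounded harmonic function is therefore almost surely a harmonic function of that component, and so is almost surely constant. Hence this chain is ergodic, and so is its factor $(\mathbf X_i,\mathbf Y_i)$.

By (8), $Z_{0,\lambda}$ is integrable, so stationarity gives $\mathbb E\xi_{1,\lambda}=0$. By (6), $\mathbb E\tau(Z_{0,\lambda})=0$ for every $\lambda\in\Lambda'$. Thus $\mathbb Eu_{Z_0}=0$, and the marginal density is exactly $f$. Condition (R) holds by construction. Finally, $u_i=\mathbb E(u_{Z_{i-1}}\mid\mathcal G_{i-1})$, so (C) and the last two assertions follow by conditioning.

**Step 4: the tail bound.** We have $S_n(w_\lambda)=Z_{n,\lambda}-Z_{0,\lambda}$. By (8), with probability at least $1-16e^{-t}$,
$$|S_n(w_\lambda)|\le2t/\theta_j=C2^{j\alpha}t.$$
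By (6), we also have $|S_n(w_\lambda)|\le|M_n|+n2^{-j(\alpha+p)}$. Here $M_n$ is a martingale with increments bounded by $2B$ and with predictable variation at most $Bn2^{-jp}$. Freedman's (1975) inequality gives $|M_n|\le C\{(n2^{-jp}t)^{1/2}+t\}$ with probability at least $1-2e^{-t}$. Since
$$\min\{2^{j\alpha}t,\ n2^{-j(\alpha+p)}\}\le(n2^{-jp}t)^{1/2},$$
these bounds imply (5). □

### 6.3 Proof of Theorem 2

Use Proposition 1 with $\Lambda'=\Lambda$. For $x\in\mathbf I$ and small $h\le2^{-j_0}$, the function $g_{x,h}$ is supported in $\mathbf I'$. Hence
$$g_{x,h}=\sum_{\lambda\in\Lambda}c_\lambda w_\lambda,\qquad c_\lambda=2^{jp}\int g_{x,h}w_\lambda.$$
Put $y_j=2^jh$, and let $A_j$ be the supremum over $x\in\mathbf I$ of the sum of $|c_\lambda|$ at level $j$.

If $y_j\le1$, a bounded number of coefficients are nonzero, and each is at most $Cy_j^p$ in absolute value. If $y_j>1$, at most $Cy_j^p$ are nonzero. By (K) and the vanishing moments, each is then at most $Cy_j^{-\kappa-p}$ in absolute value. Therefore $A_j\le C\min\{y_j^p,y_j^{-\kappa}\}$, and
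$$\sum_jA_j(1+|\log y_j|)\,y_j^d\le C\qquad\text{for }d\in\{-p/2,\,0,\,\alpha\}.\tag{9}$$
In particular, the expansion converges uniformly and $S_n(g_{x,h})=\sum_\lambda c_\lambda S_n(w_\lambda)$.

Integrating (5) gives
$$\{\mathbb ES_n^2(w_\lambda)\}^{1/2}\le C\min\{2^{j\alpha},(n2^{-jp})^{1/2}+1\}.$$
By Minkowski's inequality and (9),
$$\{\mathbb ES_n^2(g_{x,h})\}^{1/2}\le C\min\{h^{-\alpha},(nh^p)^{1/2}+1\},$$
which proves (i).

Now let $t\ge\log(1/h)\ge1$. Apply (5) at level $j$ with $t_j=t+2pj$, noting that $t_j\le Ct(1+|\log y_j|)$. There are at most $C2^{jp}$ indices at this level, so the exceptional probabilities add up to at most $Ce^{-t}$. By (9),
$$\mathbb P\Big(\sup_{x\in\mathbf I}|S_n(g_{x,h})|>C\min\big\{th^{-\alpha},(nh^pt)^{1/2}+t\big\}\Big)\le Ce^{-t}.$$
Integration over $t$ gives (ii). Taking $t=2\log n$ and using the Borel–Cantelli lemma gives (iii). □

### 6.4 Proof of Theorem 3

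*Upper bounds.* The expectation of $D^{\mathbf s}f_n$ is the convolution of $D^{\mathbf s}f$ with $h^{-p}K(\cdot/h)$. By Whitney's inequality and the moment conditions, the bias is $O(h^{\beta-s})$, uniformly on $\mathbf I$ and over $\Sigma$. For the two stated bandwidths, $\rho_n(h_n,1)$ and $\rho_n(h_n,\log n)$ are respectively at most $h_n^{\beta-s}$. Theorem 2 gives the upper bounds.

*Lower bound.* Fix $e\in C_c^\infty((0,1)^p)$ with $\int e=0$ and $\int e^2=1$. For small $h$, choose $N\asymp h^{-p}$ functions $e_k=h^{-p/2}e((\cdot-x_k)/h)$ with disjoint supports in $\mathbf I$. For a small constant $c_1$,
$$f_\sigma=f_0+c_1h^{\beta+p/2}\sum_{k=1}^N\sigma_ke_k\in\Sigma\qquad\text{for all }\sigma\in\{-1,1\}^N.\tag{10}$$
The $D^{\mathbf s}e_k$ are orthogonal and have a common norm $\omega\asymp h^{-s}$.

Take $h=n^{-1/(\alpha'+\beta+p)}$. Suppose that, for some $W$, the quantity $\sup_f\inf_P\mathbb E_P\|\widehat d_W-D^{\mathbf s}f\|^2$ is less than $\delta^2h^{2(\beta-s)}$. We show that this is impossible for a sufficiently small constant $\delta$.

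Let $T:L^2(\mathbf J)\to L^2(\mathbf I)$ be the integral operator with kernel $W$. Under every process with marginal density $f$, the bias is $(T-D^{\mathbf s})f$. Averaging the squared bias over the densities (10) gives
$$\sum_k\|(T-D^{\mathbf s})e_k\|^2\le C\delta^2N\omega^2\le N\omega^2/16$$
for small $\delta$. On the span of the $e_k$, at most $N/4$ singular values of $T-D^{\mathbf s}$ can therefore exceed $\omega/2$. It follows that $\|Tu\|\ge\omega\|u\|/2$ on a subspace $E$ of dimension at least $3N/4$.

For $y=Tu$ with $u\in E$, we have $\langle T^*y,u\rangle=\|y\|^2$. Hence $\|T^*y\|_{L^2(\mathbf J)}\ge\omega\|y\|/2$ on $T(E)$. Choose $M\asymp1/h$ with $(\kappa M)^p\le N/4$. The subspace $\{y\in T(E):\Pi_MT^*y=0\}$ has dimension $N'\ge N/2$. By the singular value decomposition, it has an orthonormal basis $y_1,\dots,y_{N'}$ such that
$$T^*y_l=t_l\varphi_l,\qquad t_l\ge\omega/2,\qquad\Pi_M\varphi_l=0,$$
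where the $\varphi_l$ are orthonormal in $L^2(\mathbf J)$.

Take any $P\in\mathcal P(f_0,\alpha,\epsilon)$. Since $\langle\widehat d_W-Tf_0,y_l\rangle=t_lS_n(\varphi_l)/n$, Bessel's inequality gives
$$\mathbb E_P\|\widehat d_W-Tf_0\|^2\ge\frac{\omega^2}{4n^2}\sum_l\mathbb E_PS_n^2(\varphi_l).$$
We apply Lemma 1 to the vectors $\xi_i=(\varphi_l(\mathbf X_i)-\int\varphi_lf_0)_{l\le N'}$. By Bessel's inequality and (3),
$$\mathbb E|\xi_i|^2\ge c_0N'-\int_{\mathbf J}f_0^2\ge cN,\qquad|\mathbb E(\xi_i\mid\mathcal G_{i-1})|^2\le\int_{\mathbf J}(u_i-\Pi_Mu_i)^2\le Ch^{2\alpha}.$$
The risk at $f_0$ is consequently at least
$$ch^{-2s}n^{-2}\min\{nh^{-p},h^{-2p-2\alpha}\}=c\rho_n^2(h,1)\ge ch^{2(\beta-s)}.$$
The constant does not depend on $\delta$, which gives the contradiction. □

### 6.5 Proof of Theorem 4

We use the Gilbert–Varshamov bound in the following form: there are at least $e^{N/8}$ binary words of length $N$ with pairwise Hamming distances at least $N/4$.

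*Lower bound.* Let $f\in\Sigma$ and $P\in\mathcal P(f,\alpha,\epsilon)$. Replace each observation outside $\mathbf J$ by a fixed symbol. Given the preceding modified observations, the $i$-th one has a density $\tilde f_i$ on $\mathbf J$, which is a conditional expectation of $f_i$. Since $\alpha\le\beta$ and $\epsilon\le c_0/2$, we can choose versions with $\tilde f_i\ge c_0/2$ and $\|\tilde f_i\|_\alpha\le C$ for every history.

Let $\widetilde P$ be the law of the sample generated with $\Pi_M\tilde f_i$ in place of $\tilde f_i$. The probability of the extra symbol at each step is unchanged. For large $M$, (3) gives $\Pi_M\tilde f_i\ge c_0/4$. The chain rule then bounds the Kullback–Leibler divergence between the laws of the modified samples:
$$\mathrm{KL}(P,\widetilde P)\le\sum_{i=1}^n\mathbb E_P\int_{\mathbf J}\frac{(\tilde f_i-\Pi_M\tilde f_i)^2}{\Pi_M\tilde f_i}\le CnM^{-2\alpha}.\tag{11}$$

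By equicontinuity and (3), on each rectangle of the partition the polynomial $\Pi_M\tilde f_i$ is uniformly within $o(1)$ of a constant that is at least $c_0/2$. The tensor product Bernstein polynomials of that rectangle sum to one. The coefficients in this basis are bounded by a fixed multiple of the uniform norm. Hence all Bernstein coefficients of $\Pi_M\tilde f_i$ are positive for large $M$.

Under $\widetilde P$, each step therefore selects either the extra symbol or one of $D=(\kappa M)^p$ fixed probability densities, with probabilities depending on the past. We realize this scheme by the stack construction used for bandit models (Lattimore and Szepesvári 2020). Prepare an independent i.i.d. sequence from each of the $D$ densities, and at each step take the first unused term of the selected sequence. The unordered sample in $\mathbf J$ is then the union of initial segments with random lengths $\mathbf n\in\{0,\dots,n\}^D$.

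Let $R_{\mathbf n}$ be the law of this union for fixed $\mathbf n$, and let $R$ be the average of these laws. It depends on neither $f$ nor $P$. Denote laws of the unordered sample in $\mathbf J$ by a superscript $\circ$. A union bound over $\mathbf n$ gives
$$\widetilde P^\circ\le\sum_{\mathbf n}R_{\mathbf n}=(n+1)^DR.$$
By (11) and the data processing inequality,
$$\mathrm{KL}(P^\circ,R)\le CnM^{-2\alpha}+(\kappa M)^p\log(n+1).$$
With $M=\lceil(n/\log n)^{1/(2\alpha+p)}\rceil$, the right side is at most $CB_n$, where
$$B_n=n^{p/(2\alpha+p)}(\log n)^{2\alpha/(2\alpha+p)}.$$

Now take the family (10), with $h$ chosen so that $N$ is of order $B_n$ and at least a large multiple of it. Select $\mathcal N\ge e^{N/8}$ members whose derivatives $D^{\mathbf s}f_\sigma$ are at pairwise distances at least $c_2h^{\beta-s}$. Whatever processes are attached to them, Fano's inequality shows that every test based on the unordered sample has average error probability at least
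$$1-\frac{CB_n+\log2}{\log\mathcal N}\ge\frac12.$$
An estimator that is within $c_2h^{\beta-s}/3$ of the truth with probability $3/4$ would give a test with error at most $1/4$. Hence $\delta_n^*\ge cB_n^{-(\beta-s)/p}$, which is the stated lower bound.

*Upper bound.* For $\alpha=\beta$, use Theorem 3 and Markov's inequality. Suppose that $\alpha<\beta$. Fix a large constant $A$, and let $j$ be the largest integer with $n2^{-j(2\alpha+p)}\ge A$. Let $\Lambda_j$ be the set of the $N\asymp2^{jp}$ indices of $\Lambda$ at level $j$.

A ball of $\mathcal C^{\beta-s}$ has a $\delta$-net in $L^2(\mathbf I)$ whose log-cardinality is at most $C\delta^{-p/(\beta-s)}$ (Giné and Nickl 2016, Section 4.3). There are thus at most $e^{N/8}$ functions that approximate all the $D^{\mathbf s}f$, $f\in\Sigma$, within $CN^{-(\beta-s)/p}\le Cn^{-\gamma}$. Label them by distinct Gilbert–Varshamov words, viewed as subsets of $\Lambda_j$. Given $f$, let $\Lambda'$ be the label of an approximant of $D^{\mathbf s}f$, and take the process of Proposition 1 for this $\Lambda'$. It remains to recover $\Lambda'$ from the unordered sample.

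Put $\omega_n=(n2^{-jp})^{1/2}$, and declare that $\lambda\in\Lambda'$ when
$$\Big|\sum_{i=1}^nw_\lambda(\mathbf X_i)\Big|\le A^{-1/4}\omega_n.$$
Choose $\beta'$ with $\alpha<\beta'<\min(\beta,\kappa)$. Whitney's inequality and the vanishing moments give
$$n\Big|\int w_\lambda f\Big|\le Cn2^{-j(p+\beta')}=o(\omega_n).$$
The statistic therefore differs from $|S_n(w_\lambda)|$ by $o(\omega_n)$.

If $\lambda\in\Lambda'$, then (5) gives $\mathbb E|S_n(w_\lambda)|\le C2^{j\alpha}\le CA^{-1/2}\omega_n$. By Markov's inequality, the probability of a wrong declaration is at most $CA^{-1/4}+o(1)$.

If $\lambda\notin\Lambda'$, then $S_n(w_\lambda)$ is a martingale with bounded increments. Since $\sup_{\mathbf J}|u_i|\le C2^{-j\alpha}$, its predictable variation equals $(1+o(1))\,n\int w_\lambda^2f$, with a deterministic bound on the error term. Moreover, $n\int w_\lambda^2f\ge c_0\omega_n^2\to\infty$. The martingale central limit theorem (Hall and Heyde 1980, Chapter 3) applies along every sequence of choices of $f$ and $\lambda$. The probability of a wrong declaration is again at most $CA^{-1/4}+o(1)$, uniformly in these choices.

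Fix $A$ so that both probabilities are at most $1/40$ for large $n$. By Markov's inequality, fewer than $N/8$ declarations are wrong with probability at least $4/5$. On that event the nearest word is $\Lambda'$. The symmetric estimator that returns the function labelled by the nearest word is then within $Cn^{-\gamma}$ of $D^{\mathbf s}f$. □
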